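# When can greediness be cured? Outer Trust Regions on unbounded domains

Claude

*Autonomous unpublished manuscript*

## Abstract

An Augmented Lagrangian method is greedy when it is drawn to remote infeasible points with low objective values. We ask whether outer trust regions, or any other device, can provably prevent this in global minimization when no bound on the solution is known.

For continuous data, we define an Outer Trust-Region method, with subproblems solved to approximate global optimality, whose accepted points have a limit point if and only if the problem has a global minimizer. Every such limit point is a global minimizer. For semialgebraic problems with a global minimizer, and tolerances $o(1/k)$, the accepted points are bounded.

We then characterize the families of problems on which some deterministic method, using information of arbitrarily high but finite precision, has bounded iterates that accumulate at a global minimizer. For $C^1$ problems, a local constraint qualification at a minimizer makes this possible exactly when it implies that feasibility is stable under perturbations. Thus MFCQ suffices and CPLD does not. Convexity does not suffice either. For $C^\infty$ problems in one variable, boundedness cannot be guaranteed even with exact derivatives and exact subproblem solutions.

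**Key words:** Nonlinear programming, Augmented Lagrangian method, trust regions, greediness, constraint qualifications.

## 1 Introduction

Convergence theorems for penalty and Augmented Lagrangian methods describe the limit points of the iterates. They say nothing when there are no limit points, and this can happen even if the feasible set is a ball. It is enough that the objective function decrease faster at infinity than the penalty term grows. Attraction to such infeasible regions was called *greediness* in [10].

Birgin, Castelani, Martinez and Martínez [3] proposed to counter greediness by adding a box, the Outer Trust Region (OTR), to each subproblem. They proved that the usual convergence properties are preserved, and their experiments led them to regard greediness as inherent to global optimization. However, their Theorem 3.1 assumes bounded iterates and their Theorem 4.1 assumes a bounded domain. So their theory neither shows that the box prevents escape to infinity nor that such escape is unavoidable.

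This paper asks how much of greediness can be cured. A *solution* will always be a global minimizer. Our answers are the following.

1. **Limit points can always be guaranteed.** For continuous data, we give an OTR method based on global minimization over boxes. Its accepted points have a limit point exactly when a solution exists, and all their limit points are solutions (Theorem 3.1). If a solution exists, the data are semialgebraic and the tolerances are $o(1/k)$, the accepted radius is eventually constant (Theorem 3.2).

2. **Outer trust regions are as good as any other remedy.** We characterize the continuous families of solvable problems on which some deterministic finite-precision method is bounded and accumulates at a solution. Whenever such a method exists, there is one of OTR type that changes its radius finitely often (Theorem 4.1). This concerns information only, not computational cost.

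3. **Stability of feasibility is the dividing line.** For $C^1$ problems on $\mathbb R^n$, a local condition on the constraints at one solution permits such a method if and only if it implies stable feasibility (Theorem 4.2). Among conditions that imply the Constant Positive Linear Dependence condition (CPLD) used in [3], those that work are exactly those that imply the Mangasarian–Fromovitz condition (MFCQ).

4. **The obstruction occurs in simple problems.** In finite precision it occurs for an analytic family in one variable with compact feasible sets, and for a convex family in two variables (Theorem 5.1). For $C^\infty$ problems in one variable it persists for deterministic methods with exact derivatives and exact subproblem solutions (Theorem 5.2).

The global theory in [5] works on a compact domain. The results in [6, Chapter 5] and the recent ones in [4, 11] prove optimality of limit points when these exist. For convex problems, convergence to the solution set is known under level-boundedness [2] or, for the proximal method of multipliers, when a KKT pair exists [16]. We know of no earlier Augmented Lagrangian method that guarantees an optimal limit point from the mere existence of a solution, even in the convex case.

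The negative results in [13, 17] concern computability with error control, or accuracy after a given number of iterations. Ours concern the whole infinite sequence. The closest abstract work is [9]. It shows that choosing a point in a closed set described only in the limit is equivalent to finding a cluster point of a sequence, and that this is strictly harder for arbitrary real sequences than for bounded ones. These are abstract counterparts of item 1 and of the gap between limit points and boundedness. Our proofs borrow locking sequences [7] and identification by enumeration [12] from inductive inference, and resisting oracles from [14].

Section 2 defines the algorithm and Section 3 analyzes it. Section 4 characterizes the curable families, Section 5 gives examples, and Section 6 concludes.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm, $a_+$ for the componentwise positive part of $a$, and $e_1$ for the first coordinate vector.

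## 2 Algorithm

We study the problem

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ g(x)\le 0,\ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuous, $\Omega$ is closed, and a point $x^0\in\Omega$ is given. The problem may be infeasible or unbounded. Its optimal value is denoted by $v^*$. Put $\varphi(x)=\|h(x)\|^2+\|g(x)_+\|^2$ and

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big).$$

For $s\ge1$ and $t\ge0$ define

$$B_s=\{x\in\Omega \mid \|x-x^0\|_\infty\le s\},$$

$$v_s=\min\{f(x)\mid x\in B_s,\ \varphi(x)=0\},\qquad w(s,t)=\min_{x\in B_s}\,[f(x)+t\varphi(x)],$$

with $\min\emptyset=\infty$. Let $r$ be the least positive integer such that $B_r$ contains a solution, with $r=\infty$ if there is no solution.

The function $w$ is nonincreasing in $s$, and is continuous and nondecreasing in $t$. We will use the classical fact that

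$$\lim_{t\to\infty}w(s,t)=v_s. \tag{2}$$

Indeed, $w(s,t)\le v_s$. If $w(s,t)\le a$ for all $t$, the nested compact sets $\{x\in B_s\mid f(x)+t\varphi(x)\le a\}$ have a common point. This point is feasible, so $v_s\le a$.

**Algorithm 2.1**

Let $\rho_1>0$, $\eta>1$ and $M\ge0$, and let $\varepsilon_k\ge 0$ tend to zero. The multiplier estimates $\bar\lambda^k\in\mathbb R^m$ and $\bar\mu^k\in\mathbb R^p_+$ always satisfy $\|\bar\lambda^k\|^2+\|\bar\mu^k\|^2\le M$. Write $\mathcal L_k=L_{\rho_k}(\cdot,\bar\lambda^k,\bar\mu^k)$. The *trial point* $x^{k,j}$, computed only when needed, is a point of $B_j$ such that

$$\mathcal L_k(x^{k,j})\le\min_{x\in B_j}\mathcal L_k(x)+\varepsilon_k. \tag{3}$$

**Step 1.** *Initialization.* Set $k\leftarrow1$, $\bar x^0=x^0$, and $s_j\leftarrow j$ for every positive integer $j$.

**Step 2.** *Compare each box with a larger one.* For $j=1,\dots,k$, in this order, test whether

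$$\varphi(x^{k,j})\le\frac1{s_j}\quad\text{and}\quad f(x^{k,j})\le \mathcal L_k(x^{k,s_j})+\frac1{s_j}. \tag{4}$$

Stop at the first $j$ that passes.

**Step 3.** *Update the reference point.* If some $j$ passed, *accept* its trial point: define $j_k=j$, $\sigma_k=s_j$ and $\bar x^k=x^{k,j}$, and then set $s_j\leftarrow k+1$. Otherwise define $\bar x^k=\bar x^{k-1}$.

**Step 4.** *Update the parameters.* Choose new multiplier estimates and $\rho_{k+1}\ge\eta\rho_k$. Set $k\leftarrow k+1$ and return to Step 2.

**Remarks**

1. At iteration $k$ we have $j\le s_j\le k$ for all $j\le k$. Hence at most $k$ subproblems are solved. They are convex when (1) is a convex program.

2. The radii in use are $O(\log\rho_k)$. Rule (15) of [3] goes the other way, requiring the radius to be at least a fixed multiple of $\rho_k$.

3. No radius is ever discarded. After each acceptance, a radius must pass a stricter test against a larger box before it is accepted again.

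Let $K$ be the set of iterations at which a point is accepted, and put $\delta_k=\varepsilon_k+M/\rho_k$, so that $\delta_k\to0$. Two lemmas prepare the convergence proofs.

**Lemma 2.1.** *Every point $x^{k,j}\in B_j$ that satisfies (3) also satisfies*

$$w(j,\rho_k/4)-\delta_k\le \mathcal L_k(x^{k,j})\le v_j+\delta_k, \tag{5}$$

$$f(x^{k,j})+\frac{\rho_k}4\varphi(x^{k,j})\le v_j+\delta_k. \tag{6}$$

*Proof.* From $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and $\bar\mu^k\ge0$ we obtain

$$\mathcal L_k(x)\ge f(x)+\frac{\rho_k}4\varphi(x)-\frac M{2\rho_k}\quad\text{for all }x.$$

At feasible points, $\mathcal L_k\le f+M/(2\rho_k)$. By (3), $\mathcal L_k(x^{k,j})\le v_j+M/(2\rho_k)+\varepsilon_k$. These inequalities give (5) and (6). □

**Lemma 2.2.** *If $K$ is infinite, then $\lim_{k\in K}\sigma_k=\infty$.*

*Proof.* Each acceptance of $j$ strictly increases $s_j$. So the pairs $(j_k,\sigma_k)$, $k\in K$, are distinct. Since $j_k\le\sigma_k$, at most $s^2$ of them have $\sigma_k\le s$. □

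## 3 Convergence

The first theorem needs only the continuity and closedness assumed in Section 2.

**Theorem 3.1.** *Algorithm 2.1 has the following properties.*

1. *Every limit point of $\{\bar x^k\}_{k\in K}$ is a solution of (1).*
2. *Each radius $j<r$ is accepted finitely many times.*
3. *If $r<\infty$, the radius $r$ is accepted infinitely many times.*

*In particular, $\{\bar x^k\}_{k\in K}$ has a limit point if and only if (1) has a solution. (A finite sequence has no limit points.)*

*Proof.* For $k\in K$, (4) and (5) give

$$\varphi(\bar x^k)\le1/\sigma_k,\qquad f(\bar x^k)\le v_{\sigma_k}+\delta_k+1/\sigma_k .$$

By Lemma 2.2, any limit point $x^*$ is feasible. If $y$ is feasible, then $v_{\sigma_k}\le f(y)$ for large $k\in K$, so $f(x^*)\le f(y)$. This proves part 1.

If $j$ is accepted infinitely often, the accepted points have a limit point in the compact set $B_j$. By part 1, $j\ge r$. This proves part 2.

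Suppose that $r<\infty$ and part 3 fails. By part 2, from some iteration on no radius $j\le r$ is accepted. So $s_r$ keeps a fixed value $s\ge r$, and $r$ is tested and fails at every large iteration. But $v_r=v_s=v^*$. Since $f$ is bounded on $B_r$, (6) gives

$$\varphi(x^{k,r})\to0,\qquad\limsup_{k\to\infty} f(x^{k,r})\le v^*.$$

By (2) and (5), $\mathcal L_k(x^{k,s})\to v^*$. Hence both inequalities in (4) hold for $j=r$ and large $k$, with a margin of at least $1/(2s)$. This is a contradiction.

The final assertion follows from parts 1 and 3 and the compactness of $B_r$. □

When a solution exists, each accepted point is repeated finitely often in the full sequence $\{\bar x^k\}$, so the two sequences have the same limit points. Theorem 3.1 still allows occasional acceptance of remote points. The next theorem gives a condition that excludes this.

**Theorem 3.2.** *Assume that (1) has a solution, that $k\varepsilon_k\to0$, and that*

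$$w(k,\rho_k/4)\ge v^*-\frac1{2k}\quad\text{for all large }k. \tag{7}$$

*Then $k\in K$ and $j_k=r$ for all large $k$. Thus $\{\bar x^k\}$ is bounded and its distance to the solution set tends to zero. Condition (7) holds whenever (1) has a solution and $\Omega,f,h,g$ are semialgebraic.*

*Proof.* Since $\rho_k\ge\eta^{k-1}\rho_1$, we have $k/\rho_k\to0$ and $k\delta_k\to0$. Let $k$ be large, and let $s\le k$ be the current value of $s_r$. By (6), $\varphi(x^{k,r})=O(1/\rho_k)$, so $\varphi(x^{k,r})\le1/k\le1/s$. By (5)–(7) and the monotonicity of $w$,

$$f(x^{k,r})-\mathcal L_k(x^{k,s})\le v^*-w(k,\rho_k/4)+2\delta_k\le\frac1{2k}+2\delta_k\le\frac1s .$$

So $r$ passes the test. By Theorem 3.1, no smaller radius is accepted for large $k$, and therefore $j_k=r$. A bounded sequence whose limit points are all solutions approaches the solution set.

Now assume that the data are semialgebraic. For real $s\ge1$ let

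$$T(s)=\min\{t\ge0\mid w(s,t)\ge v^*-1/(2s)\}.$$

This number is finite by (2), because $v_s\ge v^*$. By the Tarski–Seidenberg theorem, $T$ is semialgebraic. A semialgebraic function on a half-line is bounded by a power of its argument near infinity [8, Proposition 2.6.1]. Hence $\rho_k/4\ge T(k)$ for large $k$, which gives (7). □

**Remark.** Theorem 3.2 applies to Problem A of [3], which minimizes $-\sum_i(x_i^8-x_i)$ subject to $\|x\|^2\le1$. In contrast, the global Algorithm 4.1 of [3], run on all of $\mathbb R^n$, cannot generate a bounded sequence for that problem. Its rules force $\Delta_k\to\infty$ and $\rho_k=O(\Delta_k)$, where $\Delta_k$ is its radius. If the iterates were bounded, the box centers would be too. At the center plus $\Delta_ke_1$, the Augmented Lagrangian would equal $-\Delta_k^8+O(\Delta_k^7)$. Its values at the iterates would stay bounded below, contradicting their approximate global optimality.

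## 4 Curable families of problems

We now ask when any method at all can have the boundedness property of Theorem 3.2.

### 4.1 Characterization

A *family* consists of solvable problems (1) indexed by a separable metric space $\Theta$. The data $f,h,g$ are jointly continuous in $(\theta,x)$, and $\Omega$ and $x^0$ are fixed. We write $r(\theta)$ and $v^*(\theta)$ for the quantities defined in Section 2.

An answer of finite precision remains valid for nearby problems. Accordingly, a *query* is an indexed open cover of $\Theta$, and a valid *answer* for $\theta$ is the index of any member that contains $\theta$. Two examples are:

- Evaluating a continuous function $q(\theta)$ with error less than $\varepsilon>0$. The cover consists of the sets $\{\theta\mid |q(\theta)-a|<\varepsilon\}$, $a\in\mathbb R$.
- Solving a subproblem on a compact set $B$ with error less than $\varepsilon>0$. The cover consists of the sets $\{\theta\mid L_\rho(x,\lambda,\mu)<\min_BL_\rho(\cdot,\lambda,\mu)+\varepsilon\}$, $x\in B$.

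Finitely many queries can be combined into one by intersecting their covers.

A *method* is any deterministic rule that chooses an iterate and a new query from the answers received so far. It may depend on the family and need not be computable. A *run for $\theta$* is an infinite execution in which all answers are valid for $\theta$.

A method is *reliable* if, in every run for every $\theta$, some limit point of the iterates is a solution. A family is *curable* if it has a reliable method all of whose runs are bounded.

Every family has a reliable method. Take Algorithm 2.1 with $\varepsilon_k>0$, evaluate the tests (4) with errors less than $\varepsilon_k$, and report the current reference point after each query. The proof of Theorem 3.1 still applies, since part 1 is unaffected by vanishing errors and part 3 has a fixed margin.

Call a subset of $\Theta$ *controlled* if it is a countable union of closed subsets of $\Theta$, on each of which $r$ is bounded. In a metric space, the intersection of an open set and a closed set is a countable union of closed sets. Such an intersection is therefore controlled if $r$ is bounded on it.

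**Lemma 4.1.** *For any reliable method, the parameters whose runs are all bounded are contained in a controlled set.*

*Proof.* Since $\Theta$ is separable, we may replace each query by a countable subcover. This only removes runs, and it leaves countably many finite histories of answers. For a history $\alpha$, let $U_\alpha$ be the open set of parameters for which all its answers are valid. Let $x(\alpha)$ be the iterate chosen after $\alpha$. For a positive integer $j$, define

$$C_{\alpha,j}=U_\alpha\setminus\bigcup\{U_\beta\mid\beta\text{ properly extends }\alpha,\ \|x(\beta)-x^0\|_\infty>j\}.$$

If $\theta\in C_{\alpha,j}$, extend $\alpha$ to a run for $\theta$. All later iterates satisfy $\|x-x^0\|_\infty\le j$, so reliability gives $r(\theta)\le j$. Thus each $C_{\alpha,j}$ is controlled, and so is their union.

Suppose that $\theta$ lies outside this union. Starting from the empty history, we can choose successive proper extensions $\alpha_1,\alpha_2,\dots$ with $\theta\in U_{\alpha_j}$ and $\|x(\alpha_j)-x^0\|_\infty>j$. They form an unbounded run for $\theta$. □

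**Theorem 4.1.** *For any family, the following are equivalent.*

1. *The family is curable.*
2. *$\Theta$ is controlled.*
3. *There is a method whose iterates are approximate global minimizers of Augmented Lagrangians on boxes $B_{\Delta_k}$ and for which, in every run, $\Delta_k$ is nondecreasing and eventually constant and all limit points are solutions.*

*If $\Theta$ is complete, these are also equivalent to:*

4. *Every nonempty closed subset of $\Theta$ has a nonempty relatively open subset on which $r$ is bounded.*

*Proof.* Clearly 3 implies 1. By Lemma 4.1, 1 implies 2.

Assume 2, and write $\Theta=\bigcup_iA_i$ with $A_i$ closed and $r\le m_i$ on $A_i$. The sets

$$C_j=\bigcup\{A_i\mid i\le j,\ m_i\le j\}$$

are closed and cover $\Theta$, and $r\le j$ on $C_j$. Take $\Delta_1=1$, $\rho_k=2^k$, $\varepsilon_k=1/k$ and zero multipliers. At iteration $k$, with $j=\Delta_k$, compute the iterate $x^{k,j}$ and query the open cover

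$$\{\theta\mid\operatorname{dist}(\theta,C_j)<1/k\},\qquad\Theta\setminus C_j .$$

Keep the radius after the first answer, and increase it by one after the second.

The radius cannot pass an index $j$ with $\theta\in C_j$, so it is eventually constant. Its final value $j$ satisfies $\operatorname{dist}(\theta,C_j)=0$. Hence $\theta\in C_j$ and $v_j=v^*$. By (6), all limit points are solutions. This proves 3.

If $\Theta$ is complete, 2 implies 4 by Baire's theorem. Conversely, assume 4, and let $U$ be the union of all controlled open sets. By separability, $U$ is controlled. If $C=\Theta\setminus U$ is nonempty, there is an open set $V$ that meets $C$ such that $r$ is bounded on $V\cap C$. Then $U\cup V=U\cup(V\cap C)$ is a controlled open set larger than $U$, which is impossible. So $U=\Theta$. □

### 4.2 Constraint qualifications

Fix $n,m,p$ with $m+p\ge1$, let $\Omega=\mathbb R^n$, and consider $C^1$ data. We use the separable metrizable topology of uniform convergence of functions and first derivatives on compact sets, so derivatives may also be queried. Write $c=(h,g)$.

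A *local condition* $Q$ is a property of pairs $(c,z)$, with $z$ feasible for $c$, that depends only on the germ of $c(z+\cdot)$ at the origin. Let $\Theta_Q$ be the family of all problems that have at least one solution satisfying $Q$.

A feasible pair $(c,z)$ is *stable* if, for each neighborhood $W$ of $z$, every constraint system close enough to $c$ has a feasible point in $W$.

**Theorem 4.2.** *The family $\Theta_Q$ is curable if and only if every pair that satisfies $Q$ is stable.*

*Proof.* Assume that $Q$ implies stability. By Theorem 4.1, it suffices to show that each set $\{\theta\in\Theta_Q\mid r(\theta)\le j\}$ is closed in $\Theta_Q$.

Let $\theta_i\to\theta$ in $\Theta_Q$, and let $y^i\in B_j$ solve problem $\theta_i$. Passing to a subsequence, $y^i\to y\in B_j$, and $y$ is feasible for $\theta$. Let $z$ be a stable solution of problem $\theta$. There are points $z^i\to z$ with $z^i$ feasible for $\theta_i$. Taking limits in $f_{\theta_i}(y^i)\le f_{\theta_i}(z^i)$ shows that $y$ solves problem $\theta$. Thus $r(\theta)\le j$.

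For the converse, suppose after a translation that $(c,0)$ satisfies $Q$ and is not stable. Then there are a closed ball $W$ centered at $0$, of radius at most $1$, and systems $c^t\to c$, $t=1,2,\dots$, with no feasible point in $W$. Put $c^\infty=c$.

Choose smooth functions $\chi,\beta:\mathbb R^n\to[0,1]$ as follows. The function $\chi$ equals $1$ on the unit ball and vanishes outside the ball of radius $2$. The function $\beta$ vanishes outside $W$ and equals $1$ exactly at the origin. Let $z^i=5ie_1$ for $i\ge0$.

Let $\gamma_1,\gamma_2,\dots$ be distinct points that are dense in the Cantor space $\Gamma=\{0,1\}^{\mathbb N}$. For $i\ge1$, let $t_i(\gamma)$ be the first position at which $\gamma$ differs from $\gamma_i$, with $t_i(\gamma_i)=\infty$. Put $t_0\equiv\infty$, and define

$$f(x)=-\sum_{i\ge0}(i+1)\,\beta(x-z^i),\qquad c_\gamma(x)=\sum_{i\ge0}\chi(x-z^i)\,c^{t_i(\gamma)}(x-z^i).$$

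The sums are locally finite. For $i\ge1$, the function $t_i$ is locally constant away from $\gamma_i$ and tends to infinity at $\gamma_i$. Hence $c_\gamma$ depends continuously on $\gamma$.

The objective vanishes outside the balls $z^i+W$. Such a ball contains a feasible point only if $t_i(\gamma)=\infty$, and then its center is feasible and satisfies $Q$. So the unique solution is $z^i$ if $\gamma=\gamma_i$, and is $z^0$ for all other $\gamma$. We have obtained a continuous map from $\Gamma$ into $\Theta_Q$.

If $\Theta_Q$ were controlled, taking preimages and applying Baire's theorem would give a nonempty open subset of $\Gamma$ on which $r$ is bounded. But every such subset contains infinitely many $\gamma_i$, and $\|z^i\|\to\infty$. By Theorem 4.1, $\Theta_Q$ is not curable. □

A *positive dependence* at a feasible point is a nontrivial linear relation among gradients of active constraints, equalities included, whose coefficients on inequalities are nonnegative. MFCQ says that there is none. CPLD says that the gradients involved in any positive dependence remain linearly dependent nearby.

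The first half of the next lemma is classical [15]. The second uses the constant-rank argument familiar from [1].

**Lemma 4.2.** *MFCQ implies stability. A stable pair that satisfies CPLD satisfies MFCQ.*

*Proof.* Under MFCQ at $z$, the implicit function theorem gives points $y$ arbitrarily near $z$ with $h(y)=0$, $g(y)<0$ and linearly independent equality gradients. By the same theorem, small $C^1$ perturbations of $c$ have feasible points near $y$. This proves stability.

Suppose that CPLD holds at $z$ and MFCQ fails. Choose a positive dependence $\sum_{i=1}^qa_i\nabla c_i(z)=0$ with the fewest terms, relabeling the constraints. After changing the sign of an equality if necessary, $a_q>0$.

The first $q-1$ gradients are independent. Otherwise there is a relation $b\ne0$ with $b_q=0$. Taking $t$ of least modulus for which a component of $a+tb$ vanishes would give a shorter positive dependence.

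By CPLD, $(c_1,\dots,c_q)$ has constant rank $q-1$ near $z$. Hence, near $z$,

$$c_q=\Phi(c_1,\dots,c_{q-1}),$$

where $\Phi$ is $C^1$, $\Phi(0)=0$ and $\partial_i\Phi(0)=-a_i/a_q$. For $q=1$ this means that $c_1$ vanishes near $z$.

For each inequality index $i<q$, we have $\partial_i\Phi<0$ near $0$. By the mean value theorem, $c_q\ge0$ at every point near $z$ that satisfies the first $q-1$ constraints. Replacing $c_q$ by $c_q+\varepsilon$, for any $\varepsilon>0$, therefore leaves no feasible point in a fixed neighborhood of $z$. So the pair is not stable. □

**Corollary 4.1.** *The family $\Theta_{\rm MFCQ}$ is curable. If $Q$ implies CPLD, then $\Theta_Q$ is curable if and only if $Q$ implies MFCQ. In particular, $\Theta_{\rm CPLD}$ is not curable.*

*Proof.* Combine Theorem 4.2 and Lemma 4.2. For the last assertion, note that $c\equiv0$ satisfies CPLD but not MFCQ. □

**Remark.** The radius rule can be made explicit when upper bounds $u_k\ge v^*$ with $u_k\to v^*$ are available. Start with radius $1$, and increase the radius $j$ by one exactly when $\mathcal L_k(x^{k,j})-\delta_k>u_k$. By (2) and (5), the radius reaches $r$ and stays there. If $m=0$ and some solution satisfies MFCQ, one can take for $u_k$ the least objective value at a strictly feasible point among the first $k$ terms of a dense sequence.

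## 5 Examples

### 5.1 Two families with one parameter

In both families, $x^0=0$.

**Family I:** For $\theta\in[1/2,1]$,

$$\text{Minimize } -x\ \text{ subject to }\ x\Big[(\sin x-\theta)^2\pm\tfrac15\sin\pi x\Big]\le0,\quad x\ge-1,$$

with one constraint for each sign.

On $[-1,0]$ both brackets are positive, so this interval is feasible. A point $x>0$ is feasible exactly when $\sin\pi x=0$ and $\sin x=\theta$. Since $\pi$ is irrational, the numbers $\sin i$, $i=1,2,\dots$, are distinct and dense in $[-1,1]$. If $\theta=\sin i$, the feasible set is $[-1,0]\cup\{i\}$ and $r(\theta)=i$. For all other $\theta$, it is $[-1,0]$.

Every active constraint has nonzero derivative. For the two nonlinear constraints, these derivatives equal $\theta^2$ at $0$ and $\pm i\pi/5$ at a feasible integer $i\ge1$. Since $n=1$, CPLD holds at all feasible points. MFCQ holds throughout $[-1,0]$.

**Family II:** For $\theta\in[1/4,3/4]$, minimize $-x_2$ over $\mathbb R^2$ subject to

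$$\sum_{l=0}^\infty2^{-l}\sin^2(2^l\pi\theta)\Big[(x_2-2^{-l})_+^2+(x_2-4^{-l}x_1)_+^2\Big]\le0 .$$

The constraint function is jointly continuous. As a function of $x$, it is convex with Lipschitz gradient.

If $\theta=a/2^{i+1}$ with $a$ odd, the nonzero weights are those with $l\le i$. The solutions are then the points with $x_2=2^{-i}$ and $x_1\ge2^i$, so $r(\theta)=2^i$. If $\theta$ is not dyadic, all weights are positive. Feasibility then forces $x_2\le0$, and the origin is a solution.

**Theorem 5.1.** *On either family, every reliable method has an unbounded run for each $\theta$ outside a meager set. In particular, neither family is curable.*

*Proof.* In both families, $r$ is unbounded on every nonempty open set. Hence every controlled set is meager. Apply Lemma 4.1 and Baire's theorem. □

The parameters $\sin i$ form a countable set. Thus any method that is reliable on Family I has unbounded runs on problems with feasible set $[-1,0]$ and MFCQ at every feasible point. The ability to solve degenerate problems forces greediness on regular ones.

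### 5.2 Exact information

Theorem 5.1 uses finite precision. To show that the obstruction is not only a matter of precision, consider the class $\mathcal E$ of problems

$$\text{Minimize } -x\ \text{ subject to }\ g(x)\le0,\quad x\ge-1,$$

where $g\in C^\infty(\mathbb R)$, $g(x)=x$ for $x\le1$, and $g$ is nonnegative with at most one zero on $[1,\infty)$. The unique solution is that zero if it exists, and is $0$ otherwise.

An *exact method* is a deterministic rule that, after $k$ answers, chooses an iterate $x^k$ and asks for one of the following:

- the values of $g$ and all its derivatives at a chosen point;
- the minimum and all the global minimizers of $L(x)=-x+\frac\rho2(g(x)+\mu/\rho)_+^2$ on a chosen compact interval $I\subset[-1,\infty)$, for chosen $\rho>0$ and $\mu\ge0$.

We call the chosen point, or the endpoints of $I$, the *marked points* of the query.

**Theorem 5.2.** *For every exact method there is a problem in $\mathcal E$ on which the iterates are unbounded or fail to have the solution as a limit point.*

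*Proof.* Call $(g,J)$ *admissible* if $g$ is as above, except that its zero set in $[1,\infty)$ is a compact interval $J$ of positive length. Let $W$ be an open interval with $J\subset W\subset(1,b)$, and let $\tau>0$. Denote by $G(g,W,b,\tau)$ the set of smooth functions that equal $g$ on $(-\infty,b]\setminus W$ and differ from $g$ by at most $\tau$ on $W$.

*Claim.* If the marked points of a query lie outside $J$, then all members of $G(g,W,b,\tau)$ give the same answer, provided that $b$ is large, $W$ is close to $J$, and $\tau$ is small.

For a query at a point $x$, take $b>x$ and $x\notin\overline W$. For a subproblem, take $b>\max I$. Since $g=g'=0$ on $J$, we have $L'=-1$ there. The endpoints of $I$ lie outside $J$, so no minimizer lies in $J$. Choose $\overline W$ disjoint from the compact set of minimizers. On $I\cap\overline W$, the function $L$ exceeds its minimum over $I$ by a positive margin, which persists for small $\tau$. This proves the claim.

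We construct admissible pairs $(g_k,J_k)$, numbers $N_k<\min J_k$, and decreasing sets $G_k=G(g_k,W_k,b_k,\tau_k)$ whose members all give the same first $k$ answers. The initial choice is arbitrary, with $N_0=1$. The first $k$ answers determine $x^k$ and the next query. There are two cases.

*(i) $x^k<N_k$.* Choose a compact interval $J_{k+1}\subset J_k$ that avoids the marked points and has positive length at most half that of $J_k$. Choose a smooth $\psi\ge0$, supported in $W_k$, that vanishes on $J_{k+1}$ and is positive on $J_k\setminus J_{k+1}$. Scale it so that its derivatives of orders $0,\dots,k$ are bounded by $\min\{2^{-k},\tau_k/2\}$. Put $g_{k+1}=g_k+\psi$ and $N_{k+1}=N_k$. Apply the claim with $W_{k+1}\subset W_k$, $b_{k+1}\ge b_k$ and $\tau_{k+1}\le\tau_k/2$.

*(ii) $x^k\ge N_k$.* Add to $g_k$ a smooth function with values in $[0,\tau_k]$ that is supported in $W_k$ and positive on $J_k$. The sum is positive on $[1,\infty)$. Put $N_{k+1}=b_k+1$, and choose a nondegenerate compact interval $J_{k+1}\subset(N_{k+1},\infty)$ that avoids the marked points. Obtain $g_{k+1}$ by multiplying the sum by a smooth nonnegative function that equals $1$ on $(-\infty,N_{k+1}]$ and vanishes exactly on $J_{k+1}$. Apply the claim with $W_{k+1}\subset(N_{k+1},\infty)$.

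In both cases $G_{k+1}\subset G_k$.

Suppose that case (ii) occurs finitely often. Then $g_k$ converges with all derivatives, eventually monotonically, to a function $g$. Its only zero in $[1,\infty)$ is the point $z$ to which the intervals $J_k$ shrink. For the final value $N$ of $N_k$, we have $x^k<N<z$ for all large $k$. So the solution $z$ is not a limit point.

Suppose that case (ii) occurs infinitely often. Each occurrence increases $N_k$ by more than $1$, so the iterates are unbounded. On each bounded interval, $g_k$ is eventually independent of $k$. The limit $g$ is therefore smooth, and it is positive on $[1,\infty)$.

In either event, $g$ defines a problem in $\mathcal E$. It belongs to every $G_k$, because it is smooth and the other defining conditions survive pointwise limits. Hence the constructed iterates are those of the method on this problem. □

## 6 Conclusions

Outer trust regions can do more than preserve convergence theorems. With global subproblem solutions and a suitable acceptance test, they produce an optimal limit point whenever a continuous problem has a solution. On solvable semialgebraic problems, with tolerances $o(1/k)$, they also produce bounded accepted points.

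Boundedness cannot be guaranteed in general, which gives a precise form to the observation in [3] that greediness is inherent to global optimization. For deterministic finite-precision methods, Theorem 4.1 identifies the families where it can be guaranteed, and outer trust regions suffice on all of them.

We make no claim about practical efficiency. Algorithm 2.1 increases its penalty parameter at every iteration, and the general rule in Theorem 4.1 requires knowledge of the family. Efficient versions of these rules, and the corresponding limits for randomized methods, remain to be studied.
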